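# Locating nearly stationary points in polynomial time when the kinks are randomly shifted

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonconvex functions built from smooth functions and $m$ kinks $\max\{0,\cdot\}$, nested in any way. It is NP-hard to come near a point at which such a function has no steep direction of descent. We show that the task becomes polynomial when an independent Gaussian constant is added to the argument of each kink. Under Lipschitz bounds on the data, a randomized penalty method comes within $\delta$ of a directionally $\varepsilon$-stationary point of the perturbed function, with probability $1-p$. The number of steps is polynomial in $m$, the Lipschitz bounds, the initial gap, and the reciprocals of $\delta$, $\varepsilon$, $p$ and the noise level. It does not depend on the dimension, and no convexity or constraint qualification is needed. For a piecewise linear function plus $\frac{\lambda}{2}|x|^2$, a variant comes within $\delta$ of an exact local minimum, with work polynomial also in the dimension and $1/\lambda$. The nearby point is not itself computed. Its existence follows from a recurrence argument.

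## 1. Introduction

Bertsekas [3] proposed a general way to minimize functions whose nondifferentiability is caused by simple kinks $\gamma[s]=\max\{0,s\}$, possibly nested. Each kink is replaced by a smooth function whose accuracy is governed by a parameter $c$, and the result is handed to a conventional method. Convexity is not required. The convergence propositions of [3] assume, however, that the smooth problems are solved globally, and a local solution can mislead. The function $x+4\gamma[x]-2\gamma[2x]$ equals $x$, yet its approximation with zero multipliers has a strict local minimum at $3/(4c)$. We ask whether an approximation method can be relied upon to come near a nearly stationary point of the nondifferentiable function, with a polynomial amount of work.

We study the problem

$$\text{minimize } g(x,b)\quad\text{subject to } x\in Q, \tag{1}$$

where $Q\subset\mathbf R^n$ is nonempty, closed and convex, and

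$$g(x,b)=f_0(x,\gamma[z]),\qquad z=F(x,\gamma[z])+b. \tag{2}$$

Here $z\in\mathbf R^m$, $\gamma$ acts on each coordinate, and $f_0,F$ are smooth. The vector $b$ is part of the data and will be called the *offset*.

If $F_i$ depends only on $x$ and the kinks with index less than $i$, then (2) describes an arbitrary nest of kinks, such as a ReLU network. This is the abs-normal form [8]. We also allow implicit systems. For example, $F(x,t)=t-\Phi(x,t)$, with $\Phi$ uniformly strongly monotone in $t$, gives a program with the equilibrium constraint $0\le t\perp\Phi(x,t)-b\ge0$.

We call $x^*\in Q$ *$\varepsilon$-stationary* if there are a vector $v$ with $|v|\le\varepsilon$ and a constant $C$ such that

$$g(x,b)\ge g(x^*,b)+\langle v,x-x^*\rangle-C|x-x^*|^2\quad\text{for all } x\in Q \text{ near } x^*. \tag{3}$$

In particular, no feasible direction descends with slope greater than $\varepsilon$. This is stronger than the corresponding condition in terms of Clarke subgradients.

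Much of what is known about finding such points is negative. For Lipschitz functions, $O(\delta^{-1}\varepsilon^{-3})$ steps produce a point at which a convex combination of gradients taken within distance $\delta$ has norm at most $\varepsilon$ [18]. Kornowski and Shamir [9] showed that such a point may be far from every nearly stationary point. They also showed that coming near one, even in the Clarke sense, can require exponentially many oracle calls. Polynomial bounds are available for weakly convex functions [7], but these exclude $-\gamma[x]$. Methods that seek directional stationary points [6, 12] have asymptotic guarantees. Testing stationarity of a piecewise linear function is hard [17], as is approaching a local minimum of a quadratic program [1].

It is natural to turn to randomly perturbed problems, following Spielman and Teng [16]. This has succeeded for nonconvex problems of special structure, such as [5], while global verification of ReLU networks remains hard under noise [15]. Generic problems satisfy a linear independence condition that makes stationarity easy to test [8, 14]. But there are exponentially many sets of kinks that might meet, and a union bound over them gives only an exponentially small margin.

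We prove the following under the Lipschitz assumptions of Section 2, whose constant is denoted by $M$.

(a) Given a cube of offsets of sufficiently small side $\rho$, a randomized method takes
$$O\big(M^{10}m^{3/2}\Delta/(p^2\rho\,\varepsilon^3)\big)$$
steps, where $\Delta\ge 1$ bounds the initial gap. For an offset drawn uniformly from the cube, its output lies within $\delta$ of an $\varepsilon$-stationary point with probability at least $1-p$. A polynomial bound for Gaussian offsets follows (Proposition 4.3 and Corollary 4.4).

(b) If $f_0,F$ are affine, $Q=\mathbf R^n$ and $b$ is Gaussian, polynomial work suffices to come within $\delta$ of an exact local minimum of $g(x,b)+\frac\lambda2|x|^2$, with probability at least $1-p$ (Proposition 5.1).

(c) For $b=0$, both tasks are NP-hard (Proposition 6.1).

We know of no earlier polynomial bound for these tasks with arbitrarily nested kinks. The results concern the perturbed function, and each kink must have its own offset. The work is polynomial in $1/\delta$, not in $\log(1/\delta)$. We count steps in exact arithmetic and have not optimized the exponents.

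The basic idea has two parts. The first is to let the offsets vary at a price. Write $w=(x,t,u)$, where $t=\gamma[z]$ and $u=\gamma[-z]$, and put

$$
\begin{gathered}
W=\{(x,t,u): x\in Q,\ t\ge0,\ u\ge0,\ t_iu_i=0\text{ for all } i\},\\
f(w)=f_0(x,t),\qquad B(w)=t-u-F(x,t).
\end{gathered}\tag{4}
$$

Thus $B(w)$ is the offset for which $w$ solves (2). We apply gradient projection over $W$ to

$$P_b(w)=f(w)+\tfrac c2|B(w)-b|^2. \tag{5}$$

For $g_0(x)+\sum_i\gamma[f_i(x)]$, minimizing (5) over $(t,u)$ gives the approximation of [3] with multiplier $cb$, up to a constant. For nested kinks the two differ, because the auxiliary variables are now chosen for the whole expression at once. Penalties of this kind appear in [4, 6], and the strong stationarity properties of gradient projection are studied in [11].

A stationary point of (5) solves the problem for a slightly wrong offset. This would suffice if every nonzero $z_i$ were well away from zero, but the method may stop close to many kinks. The second part, which is the new one, deals with those kinks without further computation. Moving the offset in one of $2m$ fixed directions carries a given $z_i$ away from zero and changes almost nothing else. By the argument of Poincaré's recurrence theorem, most offsets therefore inherit a well separated solution from some other offset. The losses in probability add over the kinks, and no union bound over sets of kinks is needed.

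Section 2 describes the procedure. Section 3 gives a condition under which its multipliers certify a nearby $\varepsilon$-stationary point. Section 4 shows that the condition can be met for most offsets. Sections 5 and 6 prove (b) and (c).

## 2. The approximation procedure

Norms are Euclidean unless indicated otherwise. We assume throughout that $m\ge1$ and that the following hold for some $M\ge1$.

**(A1)** The derivatives $\nabla f$ and $B'$ have norm at most $M$ and are Lipschitz with constant $M$.

**(A2)** For each $x\in Q$ and $b\in\mathbf R^m$, exactly one point $w(x,b)\in W$ has first component $x$ and satisfies $B(w)=b$. Moreover,
$$|w(x,b)-w(x',b')|\le M(|x-x'|+|b-b'|).$$

For nested kinks, $w(x,b)$ is obtained by evaluating the expression. The constant $M$ measures the sensitivity of the whole expression. It can be large for deep networks with large weights, but it is polynomial in the size of a nest of maxima and minima (see Section 6).

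Every $w\in W$ with first component $x$ equals $w(x,B(w))$, so $f(w)=g(x,B(w))$. Consequently

$$|g(x,b)-g(x',b')|\le M^2(|x-x'|+|b-b'|), \tag{6}$$

$$P_b(w)\ge g(x,b)-M^4/(2c). \tag{7}$$

A *step* of the method is

$$w^+=\text{the point of } W \text{ nearest to } w-\alpha\nabla P_b(w). \tag{8}$$

The first component is projected on $Q$. In each pair $(t_i,u_i)$, the larger entry is replaced by its positive part and the other by zero, with ties resolved in favor of $t_i$.

We call the $2m$ entries of $(t,u)$ the *kink coordinates*. For $w=(x,t,u)\in W$, let $N(w)$ be the set of vectors $q=(q_x,q_t,q_u)$ such that

- $\langle q_x,x'-x\rangle\ge0$ for all $x'\in Q$;
- $q$ vanishes at every positive kink coordinate of $w$;
- $(q_t)_i\ge0$ and $(q_u)_i\ge0$ whenever $t_i=u_i=0$.

This set depends only on $x$ and on which kink coordinates are positive. If every positive kink coordinate of $w$ is also positive in $w'\in W$, its partner is zero in both points. Hence, for such $w'$,

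$$\langle q,w'-w\rangle\ge0\quad\text{for all } q\in N(w). \tag{9}$$

A triple $(w,y,q)$ is an *$(e_1,e_2)$-certificate for $b$* if $w\in W$, $q\in N(w)$, and

$$|y|\le2M^2,\qquad |\nabla f(w)+B'(w)^Ty-q|\le e_1,\qquad |B(w)-b|\le e_2. \tag{10}$$

This is an approximate form of strong stationarity [13].

Fix $\varepsilon,\delta,p\in(0,1]$ and set

$$K=\Big\lceil\frac{8m}p\Big\rceil,\quad \eta=\frac{\varepsilon}{64M},\quad d=\min\Big\{\frac\delta5,\frac{\varepsilon}{768\,mKM^4}\Big\},\quad \rho_0=\frac{\eta d}{16M^2\sqrt m}. \tag{11}$$

Let $\Omega\subset\mathbf R^m$ be a cube parallel to the axes, with center $\bar b$ and side $\rho\in(0,\rho_0]$. Set

$$\mu=\frac{p\rho}{8m^{3/2}M},\quad r=\frac\mu{2M},\quad \tau=\frac{\varepsilon r}{48M^2},\quad c=\frac{2M^2}\tau,\quad \alpha=\frac1{6cM^2}. \tag{12}$$

These choices give

$$
\begin{gathered}
2\tau\le r\le\rho\le d\le\tfrac12,\qquad c\ge1/d,\qquad M\sqrt m\,\rho\le d,\\
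2mK\mu\le d,\qquad 3M^3d\le\eta,\qquad 48M^5r\le\varepsilon.
\end{gathered}\tag{13}
$$

A *trial* from $x\in Q$ with offset $b\in\Omega$ starts at $w(x,b)$ and repeats (8). It *stops* as soon as a step has length at most $\alpha\eta$. It *escapes* if, before that happens, the sum of the step lengths exceeds $d$. Either event ends the trial.

Now take $x_0\in Q$ and $\Delta\ge1$ with $g(x_0,\bar b)-\inf_Qg(\cdot,\bar b)\le\Delta$, and put $T=\lceil16\Delta/(p\eta d)\rceil$.

**Procedure.** For $j=0,\dots,T-1$, draw $b_j$ independently and uniformly from $\Omega$, and run a trial from $x_j$ with offset $b_j$. If it escapes, let $x_{j+1}$ be the first component of its last point. Otherwise let $x_{j+1}=x_j$. Return $x_k$, where $k$ is independent and uniform on $\{0,\dots,T-1\}$.

**Proposition 2.1.** *A trial from $x$ with offset $b\in\Omega$ takes at most $d/(\alpha\eta)+1$ steps.*

*(i) If it stops, then $b$ has a $(2\eta,\tau)$-certificate with $|w-w(x,\bar b)|\le3d$.*

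*(ii) If it escapes at a point with first component $x'$, then $g(x',\bar b)\le g(x,\bar b)-\eta d/8$.*

**Proof.** The bound on the number of steps is immediate. Let $w^0=w(x,b)$. On the unit ball about $w^0$ we have $|B-b|\le M$. There $\nabla P_b$ is Lipschitz with constant $M+2cM^2\le1/(2\alpha)$.

Suppose that $|w-w^0|\le d$, and put $s=w^+-w$. Since $w\in W$, the definition of $w^+$ gives
$$\langle\nabla P_b(w),s\rangle+|s|^2/(2\alpha)\le0.$$
Thus $|s|\le2\alpha(M+cM^2d)\le d$. All points of the trial therefore lie within $2d$ of $w^0$, and

$$P_b(w^+)\le P_b(w)-|s|^2/(4\alpha). \tag{14}$$

If the trial escapes, every step has $|s|>\alpha\eta$, and (14) shows that $P_b$ has fallen by at least $\eta d/4$. Since $P_b(w^0)=g(x,b)$ and $|b-\bar b|\le\sqrt m\,\rho/2$, relations (6) and (7) give

$$g(x',\bar b)\le g(x,\bar b)+M^2\sqrt m\,\rho+\frac{M^4}{2c}-\frac{\eta d}4. \tag{15}$$

The two middle terms total at most $2M^2\sqrt m\,\rho\le\eta d/8$. This proves (ii).

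If the trial stops with the step from $w$ to $w^+$, put
$$q=s/\alpha+\nabla P_b(w),\qquad e=B(w^+)-b,\qquad y=ce.$$
The description of the projection shows that $q\in N(w^+)$. Also $\nabla P_b(w^+)=\nabla f(w^+)+B'(w^+)^Ty$, and this vector is within $3|s|/(2\alpha)\le2\eta$ of $q$.

To bound $y$, let $x^+$ be the first component of $w^+$, and put $w_\theta=w(x^+,B(w^+)-\theta e)$. Then $|w_\theta-w^+|\le M\theta|e|$, and (9) applies for small $\theta>0$. Hence
$$-2\eta M\theta|e|-o(\theta)\le P_b(w_\theta)-P_b(w^+)\le M^2\theta|e|-c\theta|e|^2+o(\theta).$$
It follows that $|y|\le M^2+2\eta M\le2M^2$ and $|e|\le\tau$. Finally, $|w^0-w(x,\bar b)|\le d$ by (A2) and (13). This proves (i). ∎

**Corollary 2.2.** *Trial number $k$ escapes with probability at most $p/2$. The procedure takes*

$$O\Big(\frac{M^{10}m^{3/2}\Delta}{p^2\rho\,\varepsilon^3}\Big) \tag{16}$$

*steps, and at most as many evaluations of $w(x,b)$. The implied constant is absolute.*

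**Proof.** By (ii), at most $8\Delta/(\eta d)\le pT/2$ trials escape. Since $\alpha\eta\le d$, the number of steps is at most $2Td/(\alpha\eta)\le34\Delta/(p\alpha\eta^2)$. Substitute (11) and (12). ∎

## 3. Multipliers and a condition for stationarity

A certificate places no restriction on the entry of $q$ that belongs to the partner of a positive coordinate. If that coordinate is small, a slight change in the offset can switch the kink and expose a steep direction of descent.

We call a certificate *separated* if each of its kink coordinates is either zero or greater than $\mu$. Any number of pairs may have $t_i=u_i=0$, and no independence condition is imposed on them.

**Proposition 3.1.** *Suppose that $b$ has a separated $(3\eta,2\tau)$-certificate $(w,y,q)$, and let $x$ be the first component of $w$. Then $g(\cdot,b)$ has an $\varepsilon$-stationary point within distance $r$ of $x$.*

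**Proof.** Let $x'\in Q$ with $|x'-x|\le r$, and put $w'=w(x',b)$. By (A2),
$$|w'-w|\le M(r+2\tau)\le2Mr=\mu.$$
The positive kink coordinates of $w$ thus remain positive in $w'$, and (9) holds.

The Lagrangian $\ell=f+\langle y,B-b\rangle$ has a gradient that is Lipschitz with constant $3M^3$. Therefore
$$g(x',b)=\ell(w')\ge\ell(w)-6M\eta r-6M^5r^2.$$
By (6) and (10),
$$\ell(w)\ge g(x,B(w))-4M^2\tau\ge g(x,b)-6M^2\tau.$$
Each of $6M\eta r$, $6M^5r^2$ and $6M^2\tau$ is at most $\varepsilon r/8$. Hence $g(x',b)>g(x,b)-\varepsilon r/2$.

Let $x^*$ minimize
$$g(x',b)+\frac\varepsilon{2r}|x'-x|^2$$
over $x'\in Q$ with $|x'-x|\le r$. At distance $r$, this function exceeds its value at $x$. Thus $|x^*-x|<r$. Expanding the square gives (3) with $v=(\varepsilon/r)(x-x^*)$ and $C=\varepsilon/(2r)$. ∎

## 4. Separation by recurrence

The certificates found by the procedure need not be separated. We now show that separated ones nevertheless exist for most of the same offsets. Let $\nu$ denote Lebesgue measure divided by the volume of $\Omega$.

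**Lemma 4.1.** *Let $E\subset\Omega$ be measurable and let $a\in\mathbf R^m$. The set*
$$E'=\{b\in E: b-la\notin E\text{ for } l=1,\dots,K\}$$
*satisfies $\nu(E')\le1/K+|a|_1/\rho$.*

**Proof.** The sets $E'+la$, $l=0,\dots,K$, are disjoint. Indeed, $b+la=b'+l'a$ with $b,b'\in E'$ and $l<l'$ would give $b-(l'-l)a\in E$. These sets lie in $\Omega+[0,K]a$, whose volume is $\rho^m+K|a|_1\rho^{m-1}$. Thus $(K+1)\nu(E')\le1+K|a|_1/\rho$. ∎

**Proposition 4.2.** *Fix $\bar w\in W$. Let $E_0$ be the set of $b\in\Omega$ that have a $(2\eta,\tau)$-certificate with $|w-\bar w|\le3d$. Outside a set of measure $\nu$ at most $p/2$, every $b\in E_0$ has a separated $(3\eta,2\tau)$-certificate with $|w-\bar w|\le4d$.*

**Proof.** Number the kink coordinates from $1$ to $2m$. For $0\le j\le2m$, say that a certificate has *level $j$* if each of its first $j$ kink coordinates is zero or greater than $\mu$, and it satisfies (10) with

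$$e_1=2\eta+3jM^3K\mu,\qquad e_2=\tau+4jMK\mu d,\qquad |w-\bar w|\le3d+jK\mu. \tag{17}$$

Let $E_j$ be the set of $b\in\Omega$ that have a certificate of level $j$. By (11)–(13),
$$2mK\mu\le d,\qquad 6mM^3K\mu\le\eta,\qquad 8mMK\mu d\le\frac{\varepsilon\mu}{96M^3}=\tau.$$
A certificate of level $2m$ therefore has the required properties. It suffices to prove

$$\nu(E_{j-1}\setminus E_j)\le\frac p{4m},\qquad j=1,\dots,2m. \tag{18}$$

Let $E$ be the set of $b\in\Omega$ that have a certificate of level $j-1$ whose $j$th kink coordinate is positive. The sets $E$ and $E_j$ are projections of $\sigma$-compact sets, so they are measurable. An offset in $E_{j-1}\setminus E$ has a certificate whose $j$th kink coordinate is zero, and so belongs to $E_j$.

Let $\mathbf e_j$ be the unit vector of the $j$th kink coordinate, and put
$$a=\mu B'(\bar w)\mathbf e_j.$$
This vector depends on neither the offset nor the certificate. Suppose that $b\in E$ and that $b-la\in E$ for some $1\le l\le K$. Take a certificate $(w,y,q)$ of level $j-1$ for the offset $b-la$, with positive $j$th kink coordinate. Put $w'=w+l\mu\mathbf e_j$. We claim that $(w',y,q)$ is a certificate of level $j$ for $b$.

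The points $w$ and $w'$ have the same first component and the same set of positive kink coordinates. Hence $w'\in W$ and $q\in N(w')$. The $j$th kink coordinate now exceeds $\mu$, and the others are unchanged.

The distance to $\bar w$ has grown by at most $K\mu$. The vector $\nabla f+B'^Ty$ has changed by at most $3M^3K\mu$. Finally, the segment from $w$ to $w'$ lies within $4d$ of $\bar w$, so
$$|B(w')-b|\le|B(w)-(b-la)|+|B(w')-B(w)-l\mu B'(\bar w)\mathbf e_j|,$$
where the last term is at most $4MK\mu d$. This proves the claim.

Thus $E_{j-1}\setminus E_j$ is contained in the set $E'$ of Lemma 4.1. Since $|a|_1\le\sqrt m\,M\mu=p\rho/(8m)$ and $1/K\le p/(8m)$, inequality (18) follows. ∎

We can now prove the main result.

**Proposition 4.3.** *Assume (A1) and (A2). Let $\Omega$ have side $\rho\le\rho_0$, and let $\Delta$ be as in Section 2. Let $b$ be uniform on $\Omega$ and independent of the random choices of the procedure. With probability at least $1-p$, the output lies within $\delta$ of an $\varepsilon$-stationary point of $g(\cdot,b)$ on $Q$. The number of steps is bounded by (16), independently of $n$.*

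**Proof.** Condition on $k$ and $x_k$, and let $\pi$ be the conditional probability that trial $k$ escapes. Take $\bar w=w(x_k,\bar b)$. Since $b_k$ is uniform on $\Omega$, Proposition 2.1 gives $\nu(E_0)\ge1-\pi$.

By Propositions 4.2 and 3.1, a set of offsets of measure at least $1-\pi-p/2$ has an $\varepsilon$-stationary point within $4d+r\le\delta$ of $x_k$. The offset $b$ is still uniform under this conditioning. The expectation of $\pi$ is at most $p/2$ by Corollary 2.2, and the result follows. ∎

The separated certificate for $b$ is reached through as many as $2m$ transfers, each with $K$ possible lengths. The proof shows that a suitable sequence exists, but gives no efficient way to find it. The procedure does not need to find it, because a transfer never changes $x$.

**Corollary 4.4.** *Assume (A1) and (A2). Suppose that $g(x_0,b)-\inf_Qg(\cdot,b)\le\Delta$ for all $b$, where $\Delta\ge1$. Let $b$ be Gaussian with arbitrary, unknown mean and covariance $\sigma^2I$. Given $b$, a randomized method returns a point that, with probability at least $1-2p$, lies within $\delta$ of an $\varepsilon$-stationary point of $g(\cdot,b)$ on $Q$. Its number of steps is polynomial in $m,M,\Delta,1/\sigma,1/\varepsilon,1/\delta,1/p$ and independent of $n$.*

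**Proof.** Partition $\mathbf R^m$ by a grid of side $\rho=\min\{\rho_0,p\sigma/m\}$. Run the procedure on the cube that contains $b$.

The one-dimensional Gaussian density has total variation less than $1/\sigma$. Replacing it by its averages on intervals of length $\rho$ changes it by at most $\rho/\sigma$ in $L^1$. Doing this in all coordinates changes the probability of any event by at most $m\rho/\sigma\le p$. Under the new distribution, $b$ is uniform given its cube, and Proposition 4.3 applies. ∎

When $Q$ is bounded, one may take $\Delta=\max\{1,M^2\operatorname{diam}Q\}$.

## 5. Exact local minima in the piecewise linear case

Suppose now that $f_0$ and $F$ are affine, and consider

$$G(x,b)=g(x,b)+\tfrac\lambda2|x|^2,\qquad 0<\lambda\le1. \tag{19}$$

An example is the proximal problem for a ReLU network of any depth. The transfers of Section 4 now introduce no errors, and we can dispense with $\varepsilon$.

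To do so we need a much smaller $\eta$, and a trial may then travel far while gaining almost nothing. We turn such travel into a gain by letting a linear term of the objective perform a random walk. The principle that a random linear term breaks near ties is that of the isolation lemma [2, 10].

**Proposition 5.1.** *Let $Q=\mathbf R^n$, let $f_0$ and $F$ be affine, and assume (A1) and (A2). Let $b$ be Gaussian with arbitrary, unknown mean and covariance $\sigma^2I$. Given $b$, a randomized method returns a point that, with probability at least $1-p$, lies within $\delta$ of a local minimum of $G(\cdot,b)$. Its number of steps is polynomial in $n,m,M,1/\lambda,1/\sigma,1/\delta,1/p$.*

**Proof.** Let $A$ be the constant derivative of $F$ with respect to $x$, so that $\|A\|\le M$. Put
$$V(x,a,\beta)=g(x,\beta)+\tfrac\lambda2|x|^2-\lambda\langle a,x\rangle.$$
The functions $V(x+a,a,\beta)$ and $G(x,\beta+Aa)$ differ by a term independent of $x$. Thus, if $x^*$ is a local minimum of $V(\cdot,a,\beta)$, then $x^*-a$ is a local minimum of $G(\cdot,\beta+Aa)$.

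*The method.* Set
$$\kappa=\min\Big\{1,\frac{p\sigma}{4M}\Big\},\qquad T=\Big\lceil n\Big(\frac{256M^4}{\kappa\lambda^2p\delta}\Big)^2\Big\rceil,\qquad h=\frac\kappa{\sqrt{nT}},$$
$$\rho=\min\Big\{\frac{p\sigma}{8m},\frac{\lambda hp\delta}{256M^2\sqrt m}\Big\}.$$
Keep the formulas for $K,\mu,r,c,\alpha$ from (11) and (12), but take
$$\eta=\frac{\lambda r}{32M},\qquad \tau=\frac{\lambda r^2}{24M^2}.$$

Draw $k$ uniformly from $\{0,\dots,T-1\}$ and $\xi_1,\dots,\xi_T$ uniformly from $\{-1,1\}^n$, all independently. Put
$$a_j=h(\xi_1+\dots+\xi_j),\qquad \beta=b-Aa_k.$$
In a fixed grid of side $\rho$, let $\Omega$ be the cube containing $\beta$, with center $\bar b$. Write $U_j=V(\cdot,a_j,\bar b)$, and start with $x_0=0$.

For $j=0,\dots,T-1$, draw $b_j$ uniformly from $\Omega$. Apply (8) from $w(x_j,b_j)$, with offset $b_j$ and with $f$ replaced by $f+\frac\lambda2|x|^2-\lambda\langle a_j,x\rangle$. Continue until a step has length at most $\alpha\eta$, and let $x_j'$ be the first component of the last point. Let $x_{j+1}$ be whichever of $x_j,x_j'$ gives the smaller value of $U_{j+1}$. Return $x_k-a_k$.

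*The work.* The gradient of the modified penalty function is everywhere Lipschitz with constant $\lambda+cM^2\le1/(2\alpha)$. So (14) holds. As in Proposition 2.1, each run ends with a $(2\eta,\tau)$-certificate for the modified $f$. The proof of the bound on $y$ is unaffected, since it holds $x$ fixed. The argument for (15) gives

$$U_j(x_j')\le U_j(x_j)+\zeta,\qquad \zeta=2M^2\sqrt m\,\rho. \tag{20}$$

Since $Q=\mathbf R^n$, each certificate has $q_x=0$, and hence $\lambda|x_j'-a_j|\le4M^3$. Each $x_j$ is zero or an earlier $x_i'$, so $|x_j-a_j|\le R$, where $R=4M^3/\lambda+hT\sqrt n$. By (6) and (7), the penalty function can fall during one run by at most
$$\frac\lambda2R^2+M^2R+\frac{M^4}{2\lambda}+\frac{M^4}{2c}.$$
Every step but the last lowers it by at least $\alpha\eta^2/4$. The total number of steps is therefore polynomial.

*A change of distribution.* Given $k$ and the walk, $\beta$ has the distribution of $b$ translated by $-Aa_k$. This translation changes probabilities by at most $|Aa_k|/\sigma$, whose expectation is at most $M\kappa/\sigma\le p/4$. Averaging the density over grid cubes changes probabilities by at most $m\rho/\sigma\le p/8$.

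At a cost of $3p/8$, we may thus assume that $\beta$ is independent of $k$ and the walk, and is uniform given $\Omega$. We condition on $\Omega$. The iterates are then independent of $\beta$.

*Most runs are short in distance.* Put $Z_j=\lambda h\langle\xi_{j+1},x_j'-x_j\rangle$. By (20),
$$U_{j+1}(x_{j+1})\le U_j(x_j)-\lambda h\langle\xi_{j+1},x_j\rangle+\zeta-\gamma[Z_j].$$
Given $x_j$ and $x_j'$, the variable $Z_j$ is symmetric and satisfies $\mathbf EZ_j^4\le3(\mathbf EZ_j^2)^2$. Hölder's inequality then bounds the conditional expectation of $\gamma[Z_j]$ from below by $\lambda h|x_j'-x_j|/4$.

By (6), $U_T(x)\ge U_0(0)-M^4/\lambda-\lambda|a_T|^2$ for all $x$. Also $\mathbf E|a_T|^2=\kappa^2\le1$. Taking expectations and summing over $j$, we obtain
$$\mathbf E|x_k'-x_k|\le\frac{4\zeta}{\lambda h}+\frac{8M^4}{\lambda^2hT}\le\frac{p\delta}{16}.$$
Hence $|x_k'-x_k|>\delta/2$ with probability at most $p/8$.

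*Separation.* Condition further on $k,x_k,a_k$. Let $E_0$ be the set of offsets in $\Omega$ that have a $(2\eta,\tau)$-certificate, for the modified $f$, whose first component is within $\delta/2$ of $x_k$. We have just shown that $\mathbf E\,\nu(E_0)\ge1-p/8$.

Repeat the proof of Proposition 4.2. Now $B'$ is constant and the gradient of the modified $f$ depends only on $x$. A transfer therefore changes neither error in (10), and no restriction on $|w-\bar w|$ is needed. With probability at least $1-p/8-p/2$, the offset $\beta$ has a separated $(2\eta,\tau)$-certificate whose first component $x$ is within $\delta/2$ of $x_k$.

Its Lagrangian is affine apart from the term $\frac\lambda2|x|^2$. The calculation of Proposition 3.1 thus gives, for $|x'-x|=r$,
$$V(x',a_k,\beta)-V(x,a_k,\beta)\ge\tfrac\lambda2r^2-4M\eta r-3M^2\tau=\tfrac\lambda4r^2>0.$$
So $V(\cdot,a_k,\beta)$ has a local minimum within $r\le\delta/2$ of $x$. Its translate by $-a_k$ is a local minimum of $G(\cdot,b)$ within $\delta$ of the output. The probability of failure is at most $3p/8+p/8+p/2=p$. ∎

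## 6. The need for random offsets

We close by showing that the preceding guarantees should not be expected for every offset. The reduction is of a familiar kind; compare [1, 17].

**Proposition 6.1.** *Consider nested kinks with $f_0$ and $F$ linear, $b=0$, and $M$ bounded by a polynomial in $n+m$. Each of the following is NP-hard.*

*(i) Finding a point within $1/3$ of a $\frac1{2n}$-stationary point of $g(\cdot,0)$ on the unit ball.*

*(ii) Finding a point within $1/3$ of a local minimum of (19) on $\mathbf R^n$, with $\lambda=\frac1{2n}$.*

**Proof.** Take a 3-SAT formula in $n$ variables. Assign the value $x_i$ to the $i$th variable and $-x_i$ to its negation. Let $\psi(x)$ be the minimum, over all clauses, of the largest value of a literal in the clause. Put
$$g(x,0)=|x|_\infty-2\gamma[\psi(x)].$$

Write maxima and minima as $s+\gamma[s'-s]$ and $s-\gamma[s-s']$. This gives the form (2), with polynomial size and bounded integer coefficients. With an offset, these operations become $\max\{s,s'+b_i\}$ and $\min\{s,s'-b_i\}$. Every intermediate maximum or minimum therefore changes by at most $|x-x'|_\infty+|b-b'|_1$ when $(x,b)$ is replaced by $(x',b')$. Thus (A1) and (A2) hold with polynomial $M$.

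If $\psi(x)>0$, move in the direction $\operatorname{sign}(x)$. Both $|x|_\infty$ and $\psi$ increase at unit rate, so $g$ decreases with slope at least $1/\sqrt n$. If $\psi(x)\le0$ and $x\ne0$, the direction $-x$ gives the same bound on the slope. At $x=0$, so does any satisfying assignment, written as a vector of signs.

If the formula is satisfiable, every point thus has such a direction of descent. The stationary points in (i) then lie on the unit sphere. The local minima in (ii) satisfy $\lambda|x|\ge1/\sqrt n$, and so $|x|\ge2$.

If the formula is unsatisfiable, then $\psi\le0$ and $g(x,0)=|x|_\infty$. The origin is the only solution in either case. A point within $1/3$ of a solution therefore decides satisfiability. ∎

## References

[1] A.A. Ahmadi and J. Zhang, "On the complexity of finding a local minimizer of a quadratic function over a polytope", *Mathematical Programming* 195 (2022) 783–792.

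[2] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization", *SIAM Journal on Computing* 35 (2006) 855–881.

[3] D.P. Bertsekas, "Nondifferentiable optimization via approximation", *Mathematical Programming Study* 3 (1975) 1–25.

[4] M.Á. Carreira-Perpiñán and W. Wang, "Distributed optimization of deeply nested systems", *Proceedings of AISTATS* (2014).

[5] D. Cifuentes and A. Moitra, "Polynomial time guarantees for the Burer–Monteiro method", arXiv:1912.01745 (2019).

[6] Y. Cui, Z. He and J.-S. Pang, "Multicomposite nonconvex optimization for training deep neural networks", *SIAM Journal on Optimization* 30 (2020) 1693–1723.

[7] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions", *SIAM Journal on Optimization* 29 (2019) 207–239.

[8] A. Griewank and A. Walther, "First- and second-order optimality conditions for piecewise smooth objective functions", *Optimization Methods and Software* 31 (2016) 904–930.

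[9] G. Kornowski and O. Shamir, "Oracle complexity in nonsmooth nonconvex optimization", *Journal of Machine Learning Research* 23 (2022).

[10] K. Mulmuley, U.V. Vazirani and V.V. Vazirani, "Matching is as easy as matrix inversion", *Combinatorica* 7 (1987) 105–113.

[11] G. Olikier and I. Waldspurger, "Projected gradient descent accumulates at Bouligand stationary points", *SIAM Journal on Optimization* 35 (2025).

[12] J.-S. Pang, M. Razaviyayn and A. Alvarado, "Computing B-stationary points of nonsmooth DC programs", *Mathematics of Operations Research* 42 (2017) 95–118.

[13] H. Scheel and S. Scholtes, "Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity", *Mathematics of Operations Research* 25 (2000) 1–22.

[14] S. Scholtes and M. Stöhr, "How stringent is the linear independence assumption for mathematical programs with complementarity constraints?", *Mathematics of Operations Research* 26 (2001) 851–863.

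[15] M. Soltanalian, "Random parameter noise does not make exact ReLU verification easy", arXiv:2607.14375 (2026).

[16] D.A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time", *Journal of the ACM* 51 (2004) 385–463.

[17] L. Tian and A.M.-C. So, "Testing approximate stationarity concepts for piecewise affine functions", *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms* (2025).

[18] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie, "Complexity of finding stationary points of nonconvex nonsmooth functions", *Proceedings of the International Conference on Machine Learning* (2020).
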